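# Transferring improvements of the Gilbert–Varshamov bound to hopping cyclic codes and optical orthogonal codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shangguan, and Ge showed that hopping cyclic codes (HCCs) and optical orthogonal codes (OOCs) exceed the Gilbert–Varshamov (GV) bound by a factor linear in the length $n$, in a range of linear distances. We ask how large this factor can be.

Let $F$ be the factor by which the best code without cyclic structure exceeds the GV bound. Write the minimum distance as $1-\rho$ times the average distance of the space. We prove that the best HCC exceeds the GV bound by a factor of at least
$$F^{\rho^2}\exp\Big(-O\big(\sqrt{(1-\rho^2)\ln n\,\ln(nF)}\big)\Big).$$
This holds with an absolute constant for every alphabet, every large $n$, and every $\rho\ge10\sqrt{\ln n/n}$. It also holds for OOCs of weight $4\cdot10^4\ln n\le w\le n/2$ when $\rho\ge10\sqrt{\ln n/w}$. In the ranges of Zhang, Shangguan, and Ge, the optimal factor therefore lies between a fixed power of $F$ and $F$, whatever the order of growth of $F$.

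Closer to the Plotkin point we give a direct construction. For fixed $q,k\ge2$ and every large $n$, there is an HCC with at least $n^k$ codewords and distance $(1-1/q)n-O(\sqrt n\ln\ln n)$. The error term is optimal up to the factor $\ln\ln n$. A similar result holds for OOCs of fixed rational relative weight.

## I. Introduction

A basic question about any class of structured codes is how much size the structure costs. We study this question for non-linear codes on which the cyclic shifts act freely.

Let $[q]=\{0,\dots,q-1\}$, and let $d(x,y)$ denote Hamming distance. Coordinates are indexed modulo $n$, and $\pi_t(x)=(x_{t+1},\dots,x_{t+n})$ is the $t$-th cyclic shift of $x$. An *$(n,M,d)_q$-HCC* is a set of $M$ words of $[q]^n$ at pairwise distance at least $d$, which is closed under cyclic shifts and in which every word has $n$ distinct shifts. A binary HCC whose words all have weight $w$ is an *$(n,M,d;w)$-OOC*. As in [25], the size $M$ counts all shifts.

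The ambient space $\Omega$ will be either $[q]^n$ or the set of binary words of length $n$ and weight $w$. Given $\Omega$ and $d$, we use the following notation.

- $V$ is the size of a ball of radius $d-1$ in $\Omega$, and $G=|\Omega|/V$ is the GV bound.
- $A$ is the largest size of a code in $\Omega$ with distance at least $d$.
- $H$ is the largest size of an HCC in $\Omega$ with distance at least $d$.
- $F=A/G\ge1$ and $F^{\rm cyc}=H/G$ are the two *improvement factors*.

Clearly $F^{\rm cyc}\le F$.

### A. GV-type bounds

*Generic and constant weight codes.* For distances linear in $n$, the bound $F=\Omega(n)$ is due to Jiang and Vardy [8] for binary codes, to Vu and Wu [22] for $q$-ary codes, and to Kim, Liu, and Tran [10] for constant weight codes. Linear codes were recently shown to reach the same factor [18], [24]. Over suitable large alphabets, algebraic geometry codes make $F$ exponential [21]. For binary codes, it is not known whether $F$ is polynomial, exponential, or in between.

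*Non-linear cyclic codes.* Haviv, Langberg, Schwartz, and Yaakobi [7] attained the GV rate for binary codes of prime length. Niu, Xing, and Yuan [17] treated general alphabets and lengths. Zhang, Shangguan, and Ge [25] proved
$$F^{\rm cyc}=\Omega(n)\tag{1}$$
in the following two ranges, where $q$, $p\in(0,1)$ and $\tau,\epsilon>0$ are fixed:
$$\Omega=[q]^n,\quad \tau\le \frac dn\le1-\frac1q-\epsilon;\qquad\qquad w=pn,\quad \tau\le\frac dn\le(1-\epsilon)p(1-p).\tag{2}$$

*Fixed weight or fixed distance.* OOCs were introduced in [3]. For fixed weight and fixed correlation, Chee [2] showed that they attain the Johnson bound asymptotically. For a fixed number of errors, Levenshtein [11] and Levy and Yaakobi [14] studied the related codes that provide both error correction and synchronization.

*Distances near the Plotkin point.* Algebraic families such as Gold sequences [5] give polynomially many codewords at distance $n/2-O(\sqrt n)$, for special lengths. For arbitrary lengths, random choice gives $n/2-O(\sqrt{n\ln n})$. The recent square-root bound in [20] is for the autocorrelation of a single sequence.

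Since $F$ is unknown, the natural way to measure how far (1) can be improved is to compare $F^{\rm cyc}$ with $F$ itself. A comparison of rates is not enough for this, because it says nothing when $F$ is subexponential. We give a comparison at finite length.

## II. Main results

### A. Hopping cyclic codes

**Theorem II.1.** There are absolute constants $c,n_0$ with the following property. Let $\Omega=[q]^n$ with $q\ge2$ and $n\ge n_0$. Let $d\ge1$ be an integer such that
$$\rho:=1-\frac{d}{(1-1/q)n}\ge10\sqrt{\frac{\ln n}{n}}.$$
Then
$$H\ \ge\ A^{\rho^2}\,G^{1-\rho^2}\exp\Big(-c\sqrt{(1-\rho^2)\,\ln n\,\ln(nF)}\Big).\tag{3}$$

The alphabet may grow with $n$, and there is no arithmetic condition on $n$ or $q$.

### B. Optical orthogonal codes

**Theorem II.2.** There are absolute constants $c,n_0$ with the following property. Let $\Omega$ be the set of binary words of length $n\ge n_0$ and weight $w$, where $4\cdot10^4\ln n\le w\le n/2$. Let $d\ge1$ be an integer such that
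$$\rho:=1-\frac{dn}{2w(n-w)}\ge10\sqrt{\frac{\ln n}{w}}.$$
Then (3) holds.

Weights above $n/2$ reduce to weights below $n/2$ by complementation. From now on, put $m=n$ in the setting of Theorem II.1 and $m=w$ in that of Theorem II.2.

**Corollary II.3.** Let $n\to\infty$.

(i) In either range of (2) there is $\kappa>0$, depending only on the fixed parameters, such that for all large $n$,
$$F^{\kappa}\le F^{\rm cyc}\le F.$$

(ii) If $\Omega$ is as in Theorem II.1 or II.2 and $d=o(m)$, then $F^{\rm cyc}\ge F^{1-o(1)}n^{-o(1)}$.

(iii) If $\Omega$ is as in Theorem II.1 or II.2 and $d=o(\sqrt m/\ln n)$, then $H=(1-o(1))A$.

By (i), the logarithms of the two improvement factors have the same order. For any function $L(n)$, the factor in (1) can be raised to $e^{\Omega(L(n))}$ if and only if this is possible without cyclic structure. The exponential scale is the one asked about in [25, Section VII]. The corollary covers all smaller scales as well, and it includes binary codes.

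These are relative bounds. They do not by themselves raise the factor $n$ for binary codes of linear distance, since doing so would also improve the bound of [8].

### C. Distances near the Plotkin point

The theorems above exclude very small $\rho$. There we have an unconditional bound.

**Theorem II.4.** Fix an integer $k\ge2$.

(i) For fixed $q\ge2$ and every sufficiently large $n$, there is an $(n,M,d)_q$-HCC with
$$M\ge n^k,\qquad d\ge(1-1/q)n-c_q\,k\sqrt n\ln\ln n.$$

(ii) For fixed rational $p\in(0,1)$ and every sufficiently large $n$ with $pn\in\mathbb Z$, there is an $(n,M,d;pn)$-OOC with
$$M\ge n^k,\qquad d\ge2p(1-p)n-c_p\,k\sqrt n\ln\ln n.$$

Here $c_q$ depends only on $q$, and $c_p$ only on $p$. In neither part can the error term be replaced by $o(\sqrt n)$, even for codes without cyclic structure.

At the distance in (i), the GV bound is only $\exp(O((\ln\ln n)^2))$. So in this range HCCs of every large length exceed it by any prescribed power of $n$.

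### D. Sketch of the proofs and comparison with related works

The proofs in [7], [17], [25] build a cyclic code from the orbits of the whole space. We start instead from an optimal code $C$, and look for a large subcode that is far from its own shifts. The proof of Theorems II.1 and II.2 has three steps.

1. Give each word a Gaussian score, so that nearby words have correlated scores. Conjugate the shifts by a random isometry. Keep the codewords that outscore all their shifts by a margin.
2. Fix the scores, and thin the code so that three relevant counts are controlled at once.
3. Delete conflicts. A conflict forces a randomly placed word to lie near a codeword and yet have a much lower score. Few words near a codeword do so.

A margin $\mu$ costs a factor of about $e^{-\mu^2/2}$. It removes almost all conflicts once $\mu^2/2\approx(1-\rho^2)\ln F$. This explains the exponent $\rho^2$.

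Gaussian thresholding followed by deletion is the rounding method of Karger, Motwani, and Sudan [9]. Selecting one member of a family by random weights is the idea of the isolation lemma [16]. Averaging over isometries goes back to Elias and Bassalygo [1]. Lemma IV.2 refines the estimates for the distance between a word and its shifts in [7], [17], [25].

For Theorem II.4 we use character sequences of polynomials, as in [6]. We wrap each sequence around $\mathbb Z_n$ and blend its two ends at random. The expected correlations are then smoothed character sums. That smoothing saves the logarithm in the Pólya–Vinogradov inequality is well known; see [13].

**Table I.** A summary of the bounds, under the hypotheses stated above.

| Distance | Bound | Source |
|---|---|---|
| Ranges (2) | $F^{\rm cyc}=\Omega(n)$ | [25] |
| Ranges (2) | $\ln F^{\rm cyc}=\Theta(\ln F)$ | Corollary II.3(i) |
| $o(m)$ | $F^{\rm cyc}\ge F^{1-o(1)}n^{-o(1)}$ | Corollary II.3(ii) |
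| $o(\sqrt m/\ln n)$ | $F^{\rm cyc}=(1-o(1))F$ | Corollary II.3(iii) |
| Plotkin point minus $O(k\sqrt n\ln\ln n)$ | $H\ge n^k$ | Theorem II.4 |

Section III restates the results for frequency hopping sequences. Section IV collects the tools. Sections V and VI contain the main proofs, and Section VII lists open questions.

## III. An application to frequency hopping sequences

An *$(n,M,\lambda)_q$-FHS set* consists of $M$ words of $[q]^n$ such that any two of them, $x$ and $y$, satisfy $n-d(x,\pi_t(y))\le\lambda$ unless $x=y$ and $t=0$. Let $\Phi_q(n,\lambda)$ be the largest possible $M$. For $\lambda<n$, these sets are exactly the systems of orbit representatives of HCCs with distance at least $n-\lambda$; see [4], [17]. So the next statement is immediate from Theorems II.1 and II.4.

**Proposition III.1.**

(i) Let $n\ge n_0$, $\lambda<n$ and $\rho=\frac{q\lambda-n}{(q-1)n}\ge10\sqrt{\ln n/n}$. With $A,G,F$ taken at $d=n-\lambda$,
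$$A^{\rho^2}G^{1-\rho^2}e^{-c\sqrt{(1-\rho^2)\ln n\ln(nF)}}\le n\,\Phi_q(n,\lambda)\le A.$$

(ii) For fixed $q,k\ge2$ and all large $n$, we have $\Phi_q(n,\lambda)\ge n^{k-1}$ for some $\lambda\le n/q+c_qk\sqrt n\ln\ln n$.

## IV. Some useful lemmas

In Subsections A–C and in Section V, $\Omega$ and $d$ are as in Theorem II.1 or II.2, and $n$ exceeds a large absolute constant. Put
$$\ell=\sqrt{\ln n},\qquad\eta=\frac{10\ell}{\sqrt m}.$$
In both settings $m\ge4\cdot10^4\ell^2$. Hence $\eta\le1/20$, and the hypothesis on $d$ reads $\rho\ge\eta$.

### A. The geometry of the two spaces

For $\Omega=[q]^n$, let $D=(1-1/q)n$, and let $\Gamma$ be the group generated by the coordinate permutations and the symbol permutations in each coordinate. For constant weight, let $p=w/n$ and $D=2np(1-p)$, and let $\Gamma$ be the group of coordinate permutations.

In both cases $\rho=1-d/D$, and $\Gamma$ is a transitive group of isometries containing the shifts. The stabilizer of a word is transitive on each sphere around that word.

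There is a map $\varphi$ from $\Omega$ to the unit sphere of a Euclidean space such that
$$\langle\varphi(x),\varphi(y)\rangle=1-\frac{d(x,y)}{D}.\tag{4}$$
For $[q]^n$, take the $qn$ coordinates $(\mathbf 1[x_i=a]-1/q)/\sqrt D$. For constant weight, take the $n$ coordinates $(x_i-p)/\sqrt{D/2}$.

**Lemma IV.1.** $F\le\min\{2^m,\,m^{d-1}\}$.

*Proof.* In $[q]^n$ we have $A\le q^{n-d+1}$ and $V\le\binom n{d-1}q^{d-1}$. So $F\le\binom n{d-1}$.

For constant weight, put $e=\lfloor(d-1)/2\rfloor$. A set of $w-e$ coordinates lies in the support of at most one codeword, so $A\le\binom n{w-e}/\binom we$. Also $V\le\binom we\binom{n-w+e}e$. Therefore
$$F\le\binom n{w-e}\binom{n-w+e}e\Big/\binom nw=\binom we.\qquad\square$$

### B. Regular words

Call $u\in\Omega$ *regular* if the following hold for every $t\ne0$:

- (R1) $\langle\varphi(u),\varphi(\pi_t(u))\rangle\le\eta$;
- (R2) a sphere of radius $d(u,\pi_t(u))$ in $\Omega$ has at least $n^{-160}|\Omega|$ points.

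**Lemma IV.2.** At least $(1-1/n)|\Omega|$ words are regular.

*Proof.* Let $K(a\|b)$ be the binary relative entropy. For a binomial variable $X$ with parameters $N$ and $b$, we use the standard bounds
$$\Pr[NK(X/N\|b)>s]\le2e^{-s},\qquad\Pr[X=j]\ge\frac{e^{-NK(j/N\|b)}}{N+1}.\tag{5}$$

For $[q]^n$, let $u$ be uniform, let $J_t=|\{i:u_i=u_{i+t}\}|$, and put $b=1/q$. For constant weight, first let $u$ have independent Bernoulli$(p)$ coordinates, let $J_t=|\{i:u_i=u_{i+t}=1\}|$, and put $b=p^2$.

For $t\neq0$, the $n$ edges $\{i,i+t\}$ form disjoint cycles, possibly of length two. They can therefore be split into at most three matchings. Each matching contributes a binomial variable with success probability $b$ to $J_t$. Apply (5) with $s=4\ln n$ to each matching and use the convexity of $K$. Outside an event of probability at most $6n^{-3}$, we obtain
$$nK(J_t/n\|b)\le12\ln n\quad\text{for all }t\ne0.\tag{6}$$
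In the constant weight case, now condition on $u$ having weight $w$. This event has probability at least $1/(n+1)$. So in both cases (6) holds for all but a $1/n$ fraction of $\Omega$.

It remains to deduce regularity from (6). Fix $t$, and write $J=J_t$, $\Delta=J/n-b$ and $K=K(J/n\|b)$.

*The space $[q]^n$.* The inner product in (R1) is $\Delta/(1-1/q)$. By Pinsker's inequality, its square is at most $4\Delta^2\le2K\le\eta^2$. By (5), the sphere in (R2) has density at least $n^{-12}/(n+1)$.

*Constant weight.* Put $\bar p=1-p\ge1/2$ and $\psi(a,a')=a\ln(a/a')-a+a'$. We have
$$\frac{(a-a')^2}{2\max\{a,a'\}}\le\psi(a,a')\le\frac{(a-a')^2}{a'}.$$
Since $J/n\le p$, this gives $K\ge\psi(p^2+\Delta,p^2)\ge\Delta^2/(2p)$. The inner product in (R1) is $\Delta/(p\bar p)$. Its square is at most $8K/p\le96\ln n/w\le\eta^2$.

The sphere in (R2) has density
$$\frac{\Pr[\mathrm{Bin}(w,p)=J]\,\Pr[\mathrm{Bin}(n-w,p)=w-J]}{\Pr[\mathrm{Bin}(n,p)=w]}\ge\frac{e^{-nI}}{(n+1)^2}$$
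by (5), where
$$I=\psi(p^2+\Delta,p^2)+2\psi(p\bar p-\Delta,p\bar p)+\psi(\bar p^2+\Delta,\bar p^2)\le K+\frac{6\Delta^2}p\le13K.$$
The density is thus at least $n^{-156}(n+1)^{-2}\ge n^{-160}$. $\square$

**Lemma IV.3.** Let $\gamma$ be uniform in $\Gamma$. For all $y,z\in\Omega$ and $t\ne0$,
$$\Pr[\gamma y\text{ is regular and }\gamma^{-1}\pi_t\gamma y=z]\le\frac{n^{160}}{|\Omega|}.$$

*Proof.* Condition on $\gamma y=u$, where $u$ is regular. The conditional law of $\gamma$ is invariant under right multiplication by the stabilizer of $y$. So $\gamma^{-1}\pi_t(u)$ is uniform on the sphere of radius $d(u,\pi_t(u))$ around $y$. Now apply (R2). $\square$

### C. Winning by a margin

We use Slepian's inequality [19]. Let $(Z_t)$ and $(Z_t')$ be centered Gaussian vectors with unit variances, such that $\mathbb EZ_sZ_t\le\mathbb EZ_s'Z_t'$ for all $s,t$. Then $\Pr[\max Z_t\le a]\le\Pr[\max Z_t'\le a]$ for every $a$.

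**Lemma IV.4.** Let $v_0,\dots,v_{n-1}$ be unit vectors whose Gram matrix is circulant and has off-diagonal entries at most $\eta$. Let $g$ be a standard Gaussian vector and $Z_t=\langle g,v_t\rangle$. For $0\le\mu\le2\sqrt m$,
$$\Pr\big[Z_0\ge\mu+\max\{0,Z_1,\dots,Z_{n-1}\}\big]\ge\Big(1-\frac1n\Big)\frac1n\,e^{-\mu^2/2-43\mu\ell}.$$

*Proof.* Let $E_\mu$ be the set of vectors $g$ for which the event holds.

First take $\mu=0$. Compare $Z_t$ with $Z'_t=\sqrt\eta\,\xi+\sqrt{1-\eta}\,\xi_t$, where $\xi,\xi_0,\dots,\xi_{n-1}$ are independent standard Gaussians. Since $\eta\le1/20$, Slepian's inequality gives
$$\Pr[\max Z_t\le0]\le\Pr[\max\xi_t\le\ell]+\Pr[\xi\le-4\ell]\le(1-n^{-2/3})^n+n^{-8}\le\frac1n.$$
The law of $(Z_t)$ is invariant under rotation of the indices. Hence $\Pr[E_0]\ge(1-1/n)/n\ge n^{-2}$.

By Jensen's inequality,
$$\exp\big(2\ell\,\mathbb E[Z_0\mid E_0]\big)\le\frac{\mathbb Ee^{2\ell Z_0}}{\Pr[E_0]}\le e^{4\ell^2},$$
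so $\mathbb E[Z_0\mid E_0]\le2\ell$.

Now put $a=\mu/(1-\eta)$. Adding $av_0$ to $g$ increases $Z_0$ by $a$, and every other $Z_t$ by at most $\eta a$. So $E_0+av_0\subseteq E_\mu$. Translating the Gaussian density and applying Jensen's inequality again, we get
$$\Pr[E_\mu]\ge e^{-a^2/2}\,\mathbb E\big[\mathbf 1_{E_0}e^{-aZ_0}\big]\ge\Pr[E_0]\,e^{-a^2/2-2a\ell}.$$
Finally, $\eta\le1/20$ and $\eta\mu\le20\ell$ give
$$a^2/2+2a\ell\le\mu^2/2+2\eta\mu^2+3\mu\ell\le\mu^2/2+43\mu\ell.\qquad\square$$

### D. Three classical bounds

**Lemma IV.5** (Weil [23]). Let $P$ be a prime and $\chi$ a multiplicative character of $\mathbb F_P$ of order $q\ge2$. Let $Q\in\mathbb F_P[X]$ be monic, not a $q$-th power, and with at most $s$ distinct roots in the algebraic closure. Then for every integer $\nu$,
$$\Big|\sum_{j\in\mathbb F_P}\chi(Q(j))e^{2\pi\mathrm i\nu j/P}\Big|\le s\sqrt P.$$

**Lemma IV.6** (McDiarmid [15]). Let $Y$ be a function of at most $N$ independent variables, and suppose that changing one variable changes $Y$ by at most $2$. Then $\Pr[|Y-\mathbb EY|\ge s]\le2e^{-s^2/(2N)}$.

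**Lemma IV.7** (a case of Levenshtein's bound [12]). A set of unit vectors in $\mathbb R^N$ with pairwise inner products at most $1/(2\sqrt N)$ has $O(N^{3/2})$ elements.

## V. Proofs of Theorems II.1 and II.2

We prove both theorems together. Let $C\subseteq\Omega$ be a code of size $A$ and distance at least $d$. Put
$$\sigma=\sqrt{1-\rho^2},\qquad r=\sqrt{2\ln F}+100\ell,\qquad\mu=\sigma r.$$
By Lemma IV.1 and $100\ell\le\sqrt m/2$, we have $0<\mu\le r\le2\sqrt m$.

### Step 1. Scores and leaders

Let $g$ be a standard Gaussian vector, and give each $x\in\Omega$ the score $Z(x)=\langle g,\varphi(x)\rangle$. Independently, choose $\gamma\in\Gamma$ uniformly and put $\tau_t=\gamma^{-1}\pi_t\gamma$. Call $x\in C$ a *leader* if
$$\gamma x\text{ is regular},\qquad Z(x)\ge\mu,\qquad Z(\tau_tx)\le Z(x)-\mu\ \text{ for all }t\ne0.$$

For $x\in C$, let
$$R(x)=\{z\in\Omega:\ d(x,z)\le d-1,\ Z(z)\le Z(x)-\mu\}.$$
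This set depends on $g$ but not on $\gamma$. So do the three quantities
$$S=\mathbb E_\gamma[\text{number of leaders}],\qquad N=|\{x\in C:Z(x)\ge\mu\}|,\qquad B=\sum_{x\in C,\ Z(x)\ge\mu}|R(x)|.$$

**Claim V.1.** We have $\mathbb ES\ge\bar S$, $\mathbb EN\le\bar N$ and $\mathbb EB\le\bar B$, where
$$\bar S=\Big(1-\frac1n\Big)^2\frac An\,e^{-\mu^2/2-43\mu\ell},\qquad\bar N=Ae^{-\mu^2/2},\qquad\bar B=AVe^{-r^2/2}.$$

*Proof.* Fix $x\in C$. By Lemma IV.2, $\gamma x$ is regular with probability at least $1-1/n$. For each such $\gamma$, the vectors $v_t=\varphi(\tau_tx)$ satisfy the hypothesis of Lemma IV.4, by (4) and (R1). This proves the first bound. The second is the Gaussian tail bound.

For the third, fix $z$ with $d(x,z)\le d-1$. If $Z(x)\ge\mu$ and $z\in R(x)$, then
$$Z(x)-\rho Z(z)=(1-\rho)Z(x)+\rho\big(Z(x)-Z(z)\big)\ge\mu.$$
By (4), the left side is a centered Gaussian of variance
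$$1+\rho^2-2\rho\langle\varphi(x),\varphi(z)\rangle\le1-\rho^2=\sigma^2.$$
So the event has probability at most $e^{-\mu^2/(2\sigma^2)}=e^{-r^2/2}$. Now sum over the $AV$ pairs $(x,z)$. $\square$

### Step 2. Fixing the scores and thinning

By Claim V.1, the expectation of $S/\bar S-(N/\bar N+B/\bar B)/n$ is at least $1-2/n$. Fix a vector $g$ for which
$$\frac S{\bar S}\ge1-\frac2n+\frac1n\Big(\frac N{\bar N}+\frac B{\bar B}\Big).$$
Put $\theta=(1-2/n)\bar S/S$. Then $0<\theta\le1$, and
$$\theta S=(1-2/n)\bar S,\qquad\theta N\le n\bar N,\qquad\theta B\le n\bar B.\tag{7}$$

Retain each word of $C$ with probability $\theta$, independently of the other words and of $\gamma$. From now on, expectations are over $\gamma$ and these choices. The expected number of retained leaders is $(1-2/n)\bar S$.

### Step 3. Removing conflicts

A *conflict* is an unordered pair of distinct retained leaders $x,y$ such that $d(x,\tau_ty)\le d-1$ for some $t\ne0$. This condition is symmetric, because $d(x,\tau_ty)=d(y,\tau_{-t}x)$.

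**Claim V.2.** The expected number of conflicts is at most $\bar S/n$.

*Proof.* Label a conflict so that $Z(x)\ge Z(y)$, and choose $t$ as in the definition. Since $y$ is a leader,
$$Z(\tau_ty)\le Z(y)-\mu\le Z(x)-\mu.$$
Thus both words have score at least $\mu$, the word $\gamma y$ is regular, and $\tau_ty\in R(x)$.

For fixed $x\ne y$ and $t$, Lemma IV.3 bounds the probability of the last two conditions by $n^{160}|R(x)|/|\Omega|$. Independently, both words are retained with probability $\theta^2$. Sum over $t$ and over all $x,y\in C$ of score at least $\mu$. By (7) and $AV/|\Omega|=F$, the expected number of conflicts is at most
$$\frac{n^{161}\theta^2NB}{|\Omega|}\le\frac{n^{163}\bar N\bar B}{|\Omega|}=n^{163}AF\,e^{-\mu^2/2-r^2/2}.$$

On the other hand, $\bar S/n\ge n^{-3}Ae^{-\mu^2/2-43r\ell}$. So it suffices to show that $r^2/2-43r\ell\ge\ln F+166\ell^2$. This holds because
$$\frac{r^2}2-43r\ell=\frac12\big(\sqrt{2\ln F}+100\ell\big)\big(\sqrt{2\ln F}+14\ell\big)\ge\ln F+700\ell^2.\qquad\square$$

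*Proof of Theorems II.1 and II.2.* By Step 2 and Claim V.2, in some outcome the number of retained leaders exceeds the number of conflicts by at least $(1-3/n)\bar S$. Delete one word from each conflict. The remaining set $C'$ of retained leaders has size at least $(1-3/n)\bar S$.

Let $x,y\in C'$ and $(x,s)\ne(y,t)$. Then $d(\pi_s\gamma x,\pi_t\gamma y)=d(x,\tau_{t-s}y)$. This distance is at least $d$ in each of three cases.

- If $s=t$, then $x$ and $y$ are distinct words of $C$.
- If $s\ne t$ and $x=y$, then (R1) and (4) give distance at least $(1-\eta)D\ge(1-\rho)D=d$.
- If $s\ne t$ and $x\ne y$, then $\{x,y\}$ is not a conflict.

So the shifts of the words of $\gamma C'$ form an HCC in $\Omega$ of size $n|C'|$. Therefore
$$H\ge(1-5/n)\,A\,e^{-\mu^2/2-43\mu\ell}.$$
By the definition of $\mu$, and since $\sigma\le1$,
$$\frac{\mu^2}2+43\mu\ell=\sigma^2\ln F+O\big(\sigma\ell\sqrt{\ln(nF)}\big),$$
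with an absolute constant. The factor $1-5/n$ is absorbed by the error term, because $\sigma^2\ge d/D\ge1/n$. Finally, $AF^{-\sigma^2}=A^{\rho^2}G^{1-\rho^2}$. This proves (3). $\square$

*Proof of Corollary II.3.* (i) After complementing if $p>1/2$, Theorem II.1 or II.2 applies for large $n$. Moreover, $\rho\ge\rho_0$ for a constant $\rho_0>0$. By (3),
$$\ln F^{\rm cyc}\ge\rho_0^2\ln F-c\sqrt{\ln n\,\ln(nF)}.$$
For a sufficiently large constant $c_1$, the right side is at least $\frac12\rho_0^2\ln F$ whenever $\ln F\ge c_1\ln n$. If instead $\ln F<c_1\ln n$, then (1) gives
$$\ln F^{\rm cyc}\ge\tfrac12\ln n\ge\frac{\ln F}{2c_1}.$$

(ii) Since $D\ge m/2$, we have $\sigma^2\le4d/m\to0$. In particular, the hypothesis on $\rho$ holds for large $n$. By (3), $\ln(A/H)=O(\sigma\ln(nF))=o(\ln(nF))$.

(iii) Lemma IV.1 gives $\ln(nF)\le d\ln n$. By (3),
$$\ln(A/H)=O\Big(\frac{d^2\ln n}m+\frac{d\ln n}{\sqrt m}\Big)=o(1).\qquad\square$$

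## VI. Proof of Theorem II.4

Fix $q,k\ge2$, and let $n$ be large. By the prime number theorem for arithmetic progressions, there is a prime $P\equiv1\pmod q$ with $4n<P\le8n$. Let $\chi$ be a multiplicative character of $\mathbb F_P$ of order $q$, and put $\omega=e^{2\pi\mathrm i/q}$.

Let $\mathcal F$ be the set of monic irreducible polynomials of degree $k$ over $\mathbb F_P$ whose coefficient of $X^{k-1}$ is zero. The substitution $X\mapsto X+s$ adds $ks$ to this coefficient. So for $f,h\in\mathcal F$,
$$f(X)=h(X+s)\quad\text{only if}\quad f=h\text{ and }s\equiv0\pmod P.\tag{8}$$
For the same reason, $\mathcal F$ contains exactly a $1/P$ fraction of the monic irreducible polynomials of degree $k$. Hence
$$|\mathcal F|\ge\frac{P^{k-1}}{2k}\ge n^{k-1}.$$
No $f\in\mathcal F$ has a root in $\mathbb F_P$. For $j\in\mathbb Z$, we may therefore define $a_f(j)\in[q]$ by $\chi(f(j))=\omega^{a_f(j)}$.

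Put $L=\lceil n/\ln n\rceil$, and define a window on $\mathbb Z$ by
$$W(j)=\max\Big\{0,\ \min\Big\{1,\ \frac jL,\ \frac{n+L-j}L\Big\}\Big\}.$$
For $0\le i<n$ we have $W(i)+W(i+n)=1$, and $W$ vanishes on the rest of $i+n\mathbb Z$. Independently for all $f\in\mathcal F$ and $0\le i<n$, set
$$x_f(i)=\begin{cases}a_f(i)&\text{with probability }W(i),\\ a_f(i+n)&\text{with probability }W(i+n).\end{cases}$$
At most $L$ coordinates of each word $x_f\in[q]^n$ are random.

**Lemma VI.1.** For some choice of the words $x_f$, the following holds. Whenever $f\ne h$ or $t\not\equiv0\pmod n$, and for all $\alpha,\beta\in[q]$, the count
$$Y=|\{i\in\mathbb Z_n:\ x_f(i)=\alpha,\ x_h(i+t)=\beta\}|$$
satisfies $|Y-n/q^2|\le E$. Here $E=O(k\sqrt n\ln\ln n)$, with an absolute constant.

*Proof.* We first estimate $\mathbb EY$. The symbols $x_f(i)$ and $x_h(i+t)$ are independent. Writing $U_s(j)=W(j)W(j+s)$, we get
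$$\mathbb EY=\sum_{s\equiv t\ (\mathrm{mod}\ n)}\ \sum_{j\in\mathbb Z}U_s(j)\,\mathbf 1[a_f(j)=\alpha]\,\mathbf 1[a_h(j+s)=\beta].$$
Only values with $|s|<2n$ contribute, and there are at most four of them. The product of the two indicators equals
$$\frac1{q^2}\sum_{b,b'\in[q]}\omega^{-b\alpha-b'\beta}\,\chi\big(f(j)^bh(j+s)^{b'}\big).$$
The term $b=b'=0$ contributes $q^{-2}\sum_jW(j)=n/q^2$ to $\mathbb EY$.

For each contributing $s$, the polynomials $f(X)$ and $h(X+s)$ are distinct by (8), and both are irreducible. So if $(b,b')\ne(0,0)$, then $Q=f(X)^bh(X+s)^{b'}$ is not a $q$-th power. It has at most $2k$ distinct roots.

The function $U=U_s$ is supported in $(0,2n)$, so we may regard it as a function on $\mathbb Z_P$. Write
$$U(j)=\sum_{|\nu|<P/2}\hat U(\nu)e^{2\pi\mathrm i\nu j/P}.$$
By Lemma IV.5,
$$\Big|\sum_jU(j)\chi(Q(j))\Big|\le2k\sqrt P\,\sum_\nu|\hat U(\nu)|.\tag{9}$$

The numbers $|U(j+1)-U(j)|$ have sum at most $4$, and each is at most $2/L$. Also $|1-e^{2\pi\mathrm i\nu/P}|\ge4|\nu|/P$. Summation by parts and Parseval's identity give, respectively,
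$$|\hat U(\nu)|\le\frac1{|\nu|}\quad(\nu\ne0),\qquad\sum_\nu\nu^2|\hat U(\nu)|^2\le\frac{P}{16}\cdot\frac8L\le4\ln n.$$
Let $T=\lceil\ln n\rceil$. Use the first bound for $0<|\nu|\le T$. For $|\nu|>T$, use the second bound and the Cauchy–Schwarz inequality. This yields
$$\sum_\nu|\hat U(\nu)|\le1+2(1+\ln T)+\sqrt{\frac{8\ln n}T}=O(\ln\ln n).$$
By (9), $|\mathbb EY-n/q^2|=O(k\sqrt n\ln\ln n)$.

We now bound the fluctuation. The count $Y$ depends on at most $2L$ random coordinates, and each affects it by at most $2$. By Lemma IV.6,
$$\Pr\big[|Y-\mathbb EY|\ge5\sqrt{kL\ln n}\,\big]\le2n^{-6k}.$$
There are at most $q^2nP^{2k}\le q^2n^{4k+1}$ tuples $(f,h,t,\alpha,\beta)$. So for large $n$, some outcome avoids all these events. Since $\sqrt{kL\ln n}=O(\sqrt{kn})$, the lemma follows. $\square$

*Proof of Theorem II.4.* Take the words given by Lemma VI.1.

(i) Sum the counts over $\alpha=\beta$. Unless $f=h$ and $t=0$, this gives
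$$d(x_f,\pi_t(x_h))\ge(1-1/q)n-qE>0.$$
So the shifts of the words $x_f$ form an HCC with $n|\mathcal F|\ge n^k$ words and the required distance.

(ii) Write $p=a/q$ in lowest terms. Replace the symbols $0,\dots,a-1$ by $1$, and all other symbols by $0$. By Lemma VI.1 with $f=h$ and $t=1$, each resulting word has weight within $q^2E$ of $pn$. The distances considered in (i) are now at least $2p(1-p)n-q^2E$.

Change at most $q^2E$ coordinates of each word to make its weight exactly $pn$, and then take all shifts. The result is an OOC with at least $n^k$ words and distance at least $2p(1-p)n-3q^2E$.

For the last assertion, take any code with at least $n^2$ words in either space. Apply the map $\varphi$ of (4), whose target has dimension $O(n)$. By Lemma IV.7, for large $n$ some two codewords have inner product at least a positive constant times $n^{-1/2}$. By (4), their distance is at most $D-c'\sqrt n$, where $c'>0$ depends only on $q$ or $p$. $\square$

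## VII. Conclusions

In the ranges considered in [25], the best improvement of the GV bound for HCCs and OOCs equals the best improvement for unrestricted codes up to a constant power. Near the Plotkin point, for every large length, the distance deficit of the best HCC of size $n^k$ (with $k\ge2$ fixed) is determined up to a factor $\ln\ln n$. We leave two questions.

**Question VII.1.** We have not shown that the exponent $\rho^2$ in (3) is optimal. Can it be replaced by $1$? In particular, is there an alphabet and a relative distance at which HCCs have a smaller rate than unrestricted codes?

**Question VII.2.** Can the factor $\ln\ln n$ in Theorem II.4 be removed for all lengths?

## References

[1] L. A. Bassalygo, "New upper bounds for error correcting codes," *Probl. Peredachi Inf.*, vol. 1, no. 4, 1965.

[2] Y. M. Chee, "A $G$-invariant Erdős–Hanani theorem with applications to optical orthogonal and constant-weight codes," arXiv:2610.10973, 2026.

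[3] F. R. K. Chung, J. A. Salehi, and V. K. Wei, "Optical orthogonal codes: design, analysis and applications," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[4] C. Ding, R. Fuji-Hara, Y. Fujiwara, M. Jimbo, and M. Mishima, "Sets of frequency hopping sequences: bounds and optimal constructions," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] R. Gold, "Optimal binary sequences for spread spectrum multiplexing," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[6] L. Goubin, C. Mauduit, and A. Sárközy, "Construction of large families of pseudorandom binary sequences," *J. Number Theory*, vol. 106, 2004.

[7] I. Haviv, M. Langberg, M. Schwartz, and E. Yaakobi, "Non-linear cyclic codes that attain the Gilbert-Varshamov bound," arXiv:1701.01043, 2017.

[8] T. Jiang and A. Vardy, "Asymptotic improvement of the Gilbert–Varshamov bound on the size of binary codes," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

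[9] D. Karger, R. Motwani, and M. Sudan, "Approximate graph coloring by semidefinite programming," *J. ACM*, vol. 45, 1998.

[10] J. Kim, H. Liu, and T. Tran, "Exponential decay of intersection volume with applications on list-decodability and Gilbert–Varshamov type bound," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[11] V. I. Levenshtein, "Bounds for codes ensuring error correction and synchronization," *Probl. Peredachi Inf.*, vol. 5, no. 2, 1969.

[12] V. I. Levenshtein, "Universal bounds for codes and designs," in *Handbook of Coding Theory*, Elsevier, 1998.

[13] M. Levin, C. Pomerance, and K. Soundararajan, "Fixed points for discrete logarithms," in *Algorithmic Number Theory (ANTS-IX)*, Springer, 2010.

[14] M. Levy and E. Yaakobi, "Mutually uncorrelated codes for DNA storage," arXiv:1804.05371, 2018.

[15] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

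[16] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[17] X. Niu, C. Xing, and C. Yuan, "Asymptotic Gilbert-Varshamov bound on frequency hopping sequences," arXiv:1810.11757, 2018.

[18] M. Saglam, "Linear codes exceeding the Gilbert–Varshamov bound," arXiv:2612.08065, 2026.

[19] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, 1962.

[20] "A square-root bound for the peak sidelobe level of binary sequences," arXiv:2612.28471, 2026.

[21] M. A. Tsfasman, S. G. Vlăduţ, and T. Zink, "Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound," *Math. Nachr.*, vol. 109, 1982.

[22] V. Vu and L. Wu, "Improving the Gilbert–Varshamov bound for $q$-ary codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[23] A. Weil, "On some exponential sums," *Proc. Natl. Acad. Sci. USA*, vol. 34, 1948.

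[24] C. Yuan and R. Zhu, "A $\Theta(n)$-multiplicative improvement of the Gilbert-Varshamov bound for linear and quantum codes," arXiv:2611.16447, 2026.

[25] C. Zhang, C. Shangguan, and G. Ge, "Improved Gilbert-Varshamov bounds for hopping cyclic codes and optical orthogonal codes," arXiv:2301.02042, 2023.
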